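# Sequential prediction with separately coded side information under logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider log-loss prediction when the coded side information comes from $k\ge2$ compressors, each of which sees only part of the sequence. The regret is then the logarithm of the optimal load in a $k$-dimensional balancing problem. We show that it exceeds a conditional Shtarkov bound by at most $(k-1)\log\frac{\log M}{\log\log M}+O(1)$, where $M$ is the number of message tuples, and that two experts can force this gap. More generally, for polynomially related message budgets, we determine the worst-case regret against $N$ experts up to an additive constant. Random binning does not attain these bounds. They are attained by a scheme that splits atypical bins.

## 1. Introduction

We are concerned with a predictor that observes $x^{t-1}$, announces a distribution $\hat P$ for the next letter, and pays $\log(1/\hat P(x_t))$. Shkel et al. (2018) let this predictor receive one of $M$ messages from a compressor that has read the whole sequence. Their experts are complete systems, each with its own compressor. They prove that the minimax regret is within $\log 2$ of the logarithm of a normalized version of the sum of Shtarkov (1987). In their setting the regret against $N$ experts is at most $\log N$: the compressor finds the best expert and sends its message, and the predictor mixes over the experts.

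This argument needs an agent that can tell which expert is best. We ask what the regret becomes when there is no such agent. Suppose, for instance, that a file is stored in $k$ shards and that each shard is tagged separately. The experts are distributed in the same way, and two of them may use unrelated tags.

With $k\ge2$ components of length $n$, each described at a fixed positive rate below its lossless rate, and with $\log N=o(n)$, we show that the worst-case regret against $N$ experts is

$$\begin{cases}(k-1)\log\dfrac{n}{\log n}+O(1), & 2\le N\le n^{1-\epsilon},\\[2mm] \log N+(k-2)\log\dfrac{n}{\log n}+O(1), & N\ge n.\end{cases}\tag{1}$$

Thus the regret against two experts is unbounded, and two experts are as hard as $n^{1-\epsilon}$. Against many experts, the second compressor costs only a constant, while each further one costs $\log(n/\log n)$. Theorem 2 also covers the transition between the two regimes, and Theorem 1 treats arbitrary classes.

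Separate encoding goes back to Slepian and Wolf (1973). Courtade and Weissman (2014) found the two-encoder rate-distortion region under log-loss for a known memoryless source. For individual strings, Muchnik (2002) and Bauwens and Zimand (2019) give lossless schemes with logarithmic or polylogarithmic overhead, using help bits or randomized encoders. Our systems are deterministic and have exactly the experts' message budgets.

The balancing problem that we meet also arises in parallel join algorithms, where it is solved by random binning (Beame et al., 2014, 2016). Exposing one coordinate at a time, in the manner of Kim and Vu (2000), loses a logarithmic factor in the load for each of the $k$ coordinates. For random binning this loss is real (Example 2). We show that one of the $k$ factors can always be removed, and that the others in general cannot. To our knowledge, neither this optimal order nor the regret in the distributed setting was known before.

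## 2. Preliminaries

All alphabets are finite, logarithms are natural, and $[m]=\{1,\dots,m\}$. Fix $k\ge2$, integer budgets $M_1,\dots,M_k\ge1$, and *views* $\phi_i:\mathcal X^n\to\mathcal Y_i$. The views are *complete* if $\phi=(\phi_1,\dots,\phi_k)$ is injective. Put

$$M=\prod_{i=1}^kM_i,\quad \Lambda=3+\log M,\quad \lambda=\frac{\Lambda}{\log\Lambda},\quad \psi(s)=s+\frac{\Lambda}{\log(2+\Lambda/s)}.\tag{2}$$

For $s\ge1$, $\psi(s)$ is the order of the fullest bin when $sM$ balls are thrown into $M$ bins (Raab and Steger, 1998). The function $\psi$ is increasing, $\psi(s)/s$ is decreasing, and $\psi(1)$ is of order $\lambda$. We write $\lesssim$ for an inequality up to a factor depending only on $k$.

### 2.1 Distributed compressor-predictor systems

**Definition 1** *A distributed system $\mathsf f$ consists of*

$$\begin{aligned}&\textit{Compressors:}&&\mathsf c_i:\mathcal Y_i\to[M_i],&&1\le i\le k,\\ &\textit{Predictor:}&&\mathsf f_t:[M_1]\times\dots\times[M_k]\times\mathcal X^{t-1}\to\mathcal P(\mathcal X),&&1\le t\le n.\end{aligned}$$

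*With $m=(\mathsf c_i(\phi_i(x^n)))_{i\le k}$, its cumulative loss is*

$$L_{\mathsf f}(x^n)=\log\frac1{P_m(x^n)},\qquad P_m(x^n)=\prod_{t=1}^n\mathsf f_t(x_t|m,x^{t-1}).\tag{3}$$

By the chain rule, every family of distributions $(P_m)$ on $\mathcal X^n$ comes from a predictor, as in Shkel et al. (2018, Lemma 1). Our results therefore also apply to distributed lossy compression under log-loss.

### 2.2 Regret and load

**Definition 2 (Regret)** *For a class $\mathcal F$ of distributed systems, let*

$$\mathcal V(\mathcal F)=\min_{\mathsf g}\max_{x^n}\Big\{L_{\mathsf g}(x^n)-\inf_{\mathsf f\in\mathcal F}L_{\mathsf f}(x^n)\Big\}.\tag{4}$$

*Here $\mathsf g$ has the same views and budgets as the experts. Sequences on which all experts have infinite loss are omitted.*

An *array on* $K\subseteq[k]$ is a nonnegative function $u$ on $\prod_{i\in K}\mathcal Y_i$. Given sets $A_i\subseteq\mathcal Y_i$, we write $u(A)$ for the sum of $u$ over $\prod_{i\in K}A_i$. For $i\in K$, the formula

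$$\sigma_iu=\frac1{M_i}\sum_{y_i\in\mathcal Y_i}u$$

defines an array on $K\setminus\{i\}$. For $I\subseteq K$, let $S_I(u)$ be the largest entry of $\big(\prod_{i\in K\setminus I}\sigma_i\big)u$, and let $S(u)=\max_IS_I(u)$.

To a class $\mathcal F$ we attach the array

$$w_{\mathcal F}(y)=\sum_{x^n:\ \phi(x^n)=y}W(x^n),\qquad W(x^n)=\sup_{\mathsf f\in\mathcal F}e^{-L_{\mathsf f}(x^n)}.\tag{5}$$

Then $S_\emptyset(w_{\mathcal F})$ is the Shtarkov sum of Shkel et al. (2018, Theorem 2). The other $S_I$ are *conditional Shtarkov sums*, in which the views in $I$ are held fixed.

Partitions of the sets $\mathcal Y_i$ into at most $M_i$ parts cut $\prod_i\mathcal Y_i$ into product *cells*. Let $\operatorname{load}(w)$ be the minimum, over such partitions, of the largest sum of $w$ over a cell.

**Lemma 1** *Every class satisfies*

$$\mathcal V(\mathcal F)=\log\operatorname{load}(w_{\mathcal F})\ge\log S(w_{\mathcal F}),\qquad S(w_{\mathcal F})\le|\mathcal F|.\tag{6}$$

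**Proof** Fix the compressors and consider the sequences that produce a given $m$. The maximum of $W/P_m$ over these sequences is at least the sum of $W$ over them, with equality when $P_m$ is $W$ restricted to them and normalized. This proves the identity.

Entries with prescribed coordinates in $I$ occupy at most $\prod_{i\notin I}M_i$ cells, so $\operatorname{load}\ge S_I$. Likewise, under a single expert the corresponding sequences produce at most $\prod_{i\notin I}M_i$ tuples $m$, and each tuple contributes at most $1$ to $\sum e^{-L_{\mathsf f}}$. Bounding the supremum in (5) by a sum gives $S\le|\mathcal F|$. ∎

The proof of the identity works for any nonnegative $W$, whether or not it comes from experts. The next example shows that the conditional sums are needed.

**Example 1** *Let $k=2$, $M_1=M_2=m$, $y_1\in[m]$ and $y_2=(a,b)\in[m]^2$, and identify the sequence with $(y_1,y_2)$. Expert $j\in[m]$ sends $y_1$ and $a$. It predicts $b=j$ if $y_1=1$, and $b=1$ otherwise. Then $S_\emptyset<2$, but $S_{\{1\}}=m$, so $\mathcal V\ge\frac12\log M$.*

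## 3. Bounds on regret

We first construct partitions with small load, and then translate the construction into a Shtarkov bound.

### 3.1 Binning and splitting

**Example 2 (Random binning)** *Let $M_i=m$ and $\mathcal Y_i=[m]$ for all $i$, and let the only expert transmit everything, so that $w\equiv1$ and $S=1$. Under independent uniform binning, each compressor has a bin with order $\lambda$ elements, with probability tending to one. The resulting regret is $k\log\lambda+O(1)$.*

In this example each compressor could recognize its offending bins without looking at the other partitions. The following definition isolates such one-sided tests. For $0<\tau\le1$, a *$\tau$-sample* of $\mathcal Y_i$ contains each element independently with probability $\tau/M_i$.

**Definition 3** *An array $u$ on $K$ is $(B,\delta)$-tame if, for each $i\in K$, the subsets of $\mathcal Y_i$ can be labelled good or bad so that:*

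*(a) for every $\tau\in(0,1]$, a $\tau$-sample of $\mathcal Y_i$ is bad with probability at most $\delta\tau^2$;*

*(b) for independent $\tau_i$-samples $A_i$, with any $\tau_i\in(0,1]$,*

$$\mathbb P[\text{all }A_i\text{ are good and }u(A)>B]\le\delta M^{-2}.$$

The square in (a) is what makes it affordable to keep halving bad bins.

**Lemma 2** *Let $\delta_k=1/(4^k+3k+1)$. If an array $w$ on $[k]$ is $(B,\delta_k)$-tame, then $\operatorname{load}(w)\le2^kB$.*

**Proof** For every $i$, give each element of $\mathcal Y_i$ an independent uniform position in $[0,M_i)$. To each interval $[j2^{-d},(j+1)2^{-d})\subseteq[0,M_i)$ associate the *bin of depth $d$* formed by the elements positioned in it. This bin is a $2^{-d}$-sample. We use depths $0\le d\le d_i=\lceil\log_2M_i\rceil$, for a total of at most $4M_i^2$ bins.

By (a), the expected number of bad bins of depth $d$ is at most $\delta_kM_i2^{-d}$. Hence there is a bad bin of depth $d_i$ with probability at most $\delta_k$. There are more than $M_i$ bad bins in all with probability at most $2\delta_k$. By (b), some $k$-tuple of good bins has weight above $B$ with probability at most $4^k\delta_k$. Since $(3k+4^k)\delta_k<1$, we can fix positions for which none of these events occurs.

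Start from the $M_i$ bins of depth zero, and replace bad bins by their two halves until none remains. This stops by depth $d_i$, after at most $M_i$ replacements. We obtain a partition of $\mathcal Y_i$ into at most $2M_i$ good bins. Merging these in pairs meets the budgets, and each new cell is a union of at most $2^k$ old ones. ∎

For $3\le T\le\Lambda$, put $\lambda_T=\Lambda/\log T$, so that $1\le\lambda_T\le\Lambda$. For an array $u$ on $K$, define

$$B_T(u)=\sum_{I\subseteq K}T^{|K|-|I|}\,\lambda_T^{\max\{|I|-1,0\}}\,S_I(u).\tag{7}$$

**Lemma 3** *For each $\delta\in(0,1)$ there is $C=C(k,\delta)$ such that every array $u$ on a nonempty $K\subseteq[k]$ is $(CB_T(u),\delta)$-tame, for all $T\in[3,\Lambda]$.*

The point of (7) is the exponent $|I|-1$ in place of $|I|$. The proof is in Appendix B, and its idea is as follows. Summing over a sample can inflate the largest entry by a factor of order $\lambda_T$. After the first summation, however, only a small part of the array is inflated, and this is a property of $A_1$ alone. We require it of good sets and carry it through the remaining summations.

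For complete views the entries of $w_{\mathcal F}$ are at most $1$, even when $S$ is large. Appendix C uses this to deduce the following from Lemmas 2 and 3.

**Lemma 4** *If an array $w$ on $[k]$ has entries at most $1$ and $S(w)\le s$, where $s\ge1$, then*

$$\operatorname{load}(w)\lesssim\psi(s)\,\lambda^{k-2}.\tag{8}$$

### 3.2 Shtarkov bound for distributed systems

**Theorem 1 (Conditional Shtarkov sums)** *There is a constant $C_k$ such that, for all views, budgets and classes, with $S=S(w_{\mathcal F})>0$,*

$$\log S\le\mathcal V(\mathcal F)\le\log S+(k-1)\log\lambda+C_k.\tag{9}$$

*If the views are complete, then also*

$$\mathcal V(\mathcal F)\le\log\psi(S)+(k-2)\log\lambda+C_k.\tag{10}$$

**Proof** The lower bound is in Lemma 1. The entries of $w_{\mathcal F}/S$ are at most $1$, so Lemma 4 with $s=1$ gives the upper bound in (9). For complete views and $S\ge1$, apply Lemma 4 to $w_{\mathcal F}$ with $s=S$. For $S<1$, (10) follows from (9) because $S\psi(1)\le\psi(S)$. ∎

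The bounds do not depend on the alphabet sizes. For two compressors with complete views, every class with $S\ge\Lambda$ has $\mathcal V=\log S+O(1)$.

## 4. Distributed expert classes

We now show that both upper bounds in Theorem 1 are attained. We then apply Lemma 4 to benchmarks defined by sets and by distributions.

### 4.1 Worst-case finite classes

**Theorem 2** *Let $0<\gamma\le1/k$ and $N\ge2$. Suppose that $\phi$ is a bijection onto $\prod_i\mathcal Y_i$, and that $M_i\ge M^\gamma$ and $|\mathcal Y_i|\ge5NM_i\Lambda^{k+1}$ for all $i$. Then*

$$\max_{|\mathcal F|\le N}\mathcal V(\mathcal F)=\log\left(N+\frac{\Lambda}{\log(2+\Lambda/N)}\right)+(k-2)\log\frac{\Lambda}{\log\Lambda}+O(1),\tag{11}$$

*where the last term is bounded in terms of $k$ and $\gamma$ only.*

The construction uses two kinds of experts. The first kind punishes a learner that has a large, spread-out bin at each of the first $k-1$ compressors. The second kind punishes a learner that escapes by copying a compressor of the first kind.

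**Proof** The upper bound follows from (10) and $S\le N$. For the lower bound, identify sequences with their views and let implied constants depend on $\gamma$.

If $M$ is bounded, it suffices to obtain regret $\log N$. Take $N$ disjoint boxes of dimensions $M_1\times\dots\times M_k$, and let each expert describe one box exactly. Then $S_\emptyset\ge N$.

From now on $M$ is large. Put $D=\lceil4\Lambda^{k+1}\rceil\le\min_iM_i$ and $c=\gamma/(4k)$. Let $N_1=\lfloor N/2\rfloor$, and $N_i=1$ for $1<i<k$. For $i<k$, set

$$r_i=\left\lfloor\frac{c\Lambda}{\log(2+\Lambda/N_i)}\right\rfloor\le\Lambda,$$

and identify a subset of $\mathcal Y_i$ with

$$\mathcal Z_i=[N_i]\times[\lfloor M_i/D\rfloor]\times[D]\times[D].$$

Its size lies between $N_iM_iD/2$ and $N_iM_iD$. Write its elements as $(\nu,j,a,b)$. A *row* is obtained by fixing $(\nu,j,a)$, and a *slab* by fixing $a$. A *transversal* contains exactly one element of each row.

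*Step 1: a small family of transversals.* Call $i<k$ *active* if $N_i<2r_i$. In that case $N_i<2\Lambda$. Call $G\subseteq\mathcal Z_i$ *spread* if it has $\lceil N_iD/2\rceil$ elements, with at most $D/(4\Lambda)$ in any row.

Let $i$ be active and $G$ be spread. A uniformly random transversal hits $G$ independently in the different rows. The hitting probabilities sum to at least $N_i/2$, and each is at most $1/(4\Lambda)\le N_i/(4r_i)$. Grouping rows greedily gives $r_i$ disjoint groups, each with probability sum between $N_i/(4r_i)$ and $N_i/(2r_i)$. Each group contains a hit with probability at least $1-e^{-N_i/(4r_i)}\ge N_i/(8r_i)$. So there are at least $r_i$ hits with probability at least

$$\left(\frac{N_i}{8\Lambda}\right)^{r_i}\ge\left(2+\frac{\Lambda}{N_i}\right)^{-2r_i}\ge e^{-2c\Lambda}.\tag{12}$$

Draw $\lceil e^{3c\Lambda}\rceil$ independent transversals. The probability that none has $r_i$ hits is at most $\exp(-e^{c\Lambda})$, while there are only $\exp(O(\Lambda^{k+3}))$ spread sets. We can therefore fix a family $\mathcal H_i$ of this size in which every spread set meets some member in at least $r_i$ points.

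For inactive $i$, start from $\mathcal H_i=\emptyset$. In both cases, add to $\mathcal H_i$ the $D$ transversals on which $b$ is constant.

*Step 2: the experts.* List all boxes $G_1\times\dots\times G_{k-1}$ of two types: those with every $G_i\in\mathcal H_i$, and those in which every $G_i$ is a slab. Their number is $O(M^{3\gamma/4})\le M_k$, so we can name them by distinct elements of $\mathcal Y_k$.

For each $\nu\in[N_1]$, define one expert of each type. In both, compressor $k$ sends the name of the box. For $i<k$, compressor $i$ sends $(j,a)$ in the first type and $(j,b)$ in the second. Either pair takes at most $M_i$ values.

For a fixed label $\nu$, the pair $(j,a)$ determines an element of a given transversal, and $(j,b)$ determines an element of a given slab. By predicting point masses, each expert can thus have zero loss on every sequence that lies in the named box, provided the box has the expert's type and $y_1$ has the expert's label. Define the experts arbitrarily elsewhere.

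There are $2N_1\le N$ experts, and $w_{\mathcal F}=1$ on every listed box paired with its name.

*Step 3: a heavy cell.* Fix the learner's partitions. For each $i<k$, some part $A_i$ contains at least $N_iD/2$ elements of $\mathcal Z_i$. For every listed box there is a cell of weight at least

$$\prod_{i<k}|A_i\cap G_i|.\tag{13}$$

The $D$ slabs partition $\mathcal Z_i$, as do the $D$ constant transversals. So some slab, and some member of $\mathcal H_i$, meets $A_i$ in at least $N_i/2$ points.

Suppose that for some active $i$, the part $A_i$ has more than $D/(4\Lambda)\ge\Lambda^k$ elements in one row. Use the slab containing this row in coordinate $i$, and the best slabs in the other coordinates. Then (13) is at least

$$2^{-k}\Lambda^kN_1/N_i\gtrsim N\Lambda^{k-1}\gtrsim\psi(N)\lambda^{k-2}.$$

Otherwise, $A_i$ contains a spread set for every active $i$. Then for every $i<k$, some member of $\mathcal H_i$ meets $A_i$ in at least $\max\{r_i,N_i/2\}\gtrsim\psi(N_i)$ points. Hence (13) is at least a constant times $\psi(N_1)\psi(1)^{k-2}\gtrsim\psi(N)\lambda^{k-2}$.

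In both cases Lemma 1 gives the lower bound. ∎

For $N=2$ we have $S\le2$, so the gap in (9) is optimal up to a constant. Infinite losses play no role here: mixing each expert's $P_m$ equally with the uniform distribution lowers the regret by at most $\log2$.

**Example 3 (Fixed rates)** *Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, and let compressor $i$ see the $i$th component of every letter. Take $M_i=\lceil e^{nR_i}\rceil$ with $0<R_i<\log|\mathcal X_i|$. Then $\Lambda$ is of order $n$. If $\log N=o(n)$, the hypotheses of Theorem 2 hold for large $n$, and (11) gives (1).*

### 4.2 Benchmarks from sets and distributions

Here we again identify the sequence with $y\in\prod_i\mathcal Y_i$.

**Example 4 (Zero-error list decoding)** *Let $\mathcal S\subseteq\prod_i\mathcal Y_i$ satisfy the counting form of the Slepian–Wolf conditions: for every $I$, at most $\prod_{i\notin I}M_i$ points of $\mathcal S$ have prescribed coordinates in $I$. By Lemma 4, there are separate encoders for which each message tuple is consistent with $O(\lambda^{k-1})$ points of $\mathcal S$.*

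*When $M_i\ge M^\gamma$, this order is optimal. Take the set of named boxes from the proof of Theorem 2, with $N=2$ and budgets $\lfloor M_i/2\rfloor$. It satisfies the conditions for the budgets $M_i$. Merging parts in threes shows that the larger budgets reduce its load by a factor of at most $3^k$.*

Repeating boxes under further names makes the average cell weight in this example of order one. Thus the load bound stated in Beame et al. (2016, Lemma 3.2) must be read as hiding logarithmic factors when its degree conditions hold only up to constants.

The next example is a distributed counterpart of Shkel et al. (2018, Lemma 3).

**Example 5 (Distributions)** *For a positive distribution $Q$, let*

$$\ell_Q(y)=\max_{J\subseteq[k]}\Big\{\log\frac1{Q(y_J|y_{J^c})}-\sum_{i\in J}\log M_i\Big\},\tag{14}$$

*where $J=\emptyset$ contributes zero. Taking $J=I^c$ shows that $S_I(e^{-\ell_Q})\le1$. Hence some distributed system has loss at most $\ell_Q(y)+(k-1)\log\lambda+C_k$ on every $y$.*

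*Now take $k=2$ in the setting of Example 3, and let $w=\sup_Qe^{-\ell_Q}$ over memoryless $Q$. The Shtarkov sum of memoryless sources on $d$ letters is $O(n^{(d-1)/2})$ (Shtarkov, 1987). Apply this to the whole sequence, and also separately to the positions at which one component shows a given letter. This gives $S(w)=O(n^{(|\mathcal X|-1)/2})$. The exponent exceeds one, so by Lemma 4 a single deterministic system satisfies*

$$L_{\mathsf g}(y)\le\ell_Q(y)+\frac{|\mathcal X|-1}2\log n+O(1)\tag{15}$$

*for all $y$ and all positive memoryless $Q$.*

## 5. Discussion

Dividing the compressor changes the theory in two ways. Conditional Shtarkov sums enter alongside the ordinary one, and the rounding gap of $\log2$ grows to $(k-1)\log\lambda+O(1)$.

The second effect comes from asking one code to serve every sequence. Suppose instead that the bins are drawn with randomness shared with the predictor, and that the sequence is fixed beforehand. The expected weight of its cell is at most $\sum_IS_I$, so by Jensen's inequality the expected regret is at most $\log S+k\log2$. Shared randomness therefore reduces the regret against two experts from unbounded to bounded.

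We leave two questions open. First, Theorem 1 holds for all budgets, but we prove its sharpness only when they are polynomially related. Second, the experts in Theorem 2 are built to be hard, and we do not know the gap for particular structured benchmarks. For example, let $w$ indicate the pairs of binary words at Hamming distance at most $pn$, let $M_2=2^n$, and let $M_1$ be the volume of the Hamming ball. Then $\operatorname{load}(w)$ is the least list size with which $\{0,1\}^n$ can be partitioned into $M_1$ codes that are list-decodable at radius $pn$. Lemma 4 gives $O(n/\log n)$, and we have no matching lower bound.

## Appendix A. Sums over one sample

Fix $i$, a function $v:\mathcal Y_i\to[0,\infty)$, a $\tau$-sample $A$, and $T\in[3,\Lambda]$. Put $\mu=\sigma_iv$. For $\theta\ge0$, independence gives

$$\mathbb E\,e^{\theta v(A)}\le\exp\big(\tau\,\sigma_i(e^{\theta v}-1)\big).\tag{16}$$

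If $v\le b$, then for every $a$,

$$\mathbb E\big[v(A)1\{v(A)>a+b\}\big]\le\sum_yv(y)\,\mathbb P[y\in A,\ v(A\setminus\{y\})>a]\le\tau\mu\,\mathbb P[v(A)>a].\tag{17}$$

Inequality (17) lets us discard oversized entries and pay for them in expectation, which avoids union bounds over the alphabet. This is in the spirit of the deletion method of Janson and Ruciński (2004).

**Lemma 5** *Suppose $v\le b$ with $b>0$. For every real $j\ge0$,*

$$\mathbb P[v(A)>T\mu+jb]\le(\tau/T)^j,\tag{18}$$

$$\mathbb E\big[v(A)1\{v(A)>T\mu+(j+1)b\}\big]\le\tau\mu(\tau/T)^j.\tag{19}$$

*Moreover, $z=(v(A)-T\mu)^+$ and $H=T^{z/(3b)}1\{z>3b\}$ satisfy*

$$z\le\frac{3b}{\log T}\log(T+H),\qquad\mathbb EH\le\frac{\tau^2\mu}b.\tag{20}$$

**Proof** Take $\theta=b^{-1}\log(T/\tau)$. By convexity, the right side of (16) is at most $e^{T\mu/b}$. Markov's inequality and $T/\tau\ge e$ give (18), and (17) then gives (19).

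The first part of (20) is immediate. For integers $j\ge3$, (19) implies $\mathbb P[z>jb]\le\tau^2\mu T^{1-j}/(3b)$. On the event $jb<z\le(j+1)b$ we have $H\le T^{(j+1)/3}$. Therefore

$$\mathbb EH\le\frac{\tau^2\mu}{3b}\sum_{j\ge3}T^{(4-2j)/3}\le\frac{\tau^2\mu}{b}.$$

∎

The next lemma shows that a bound of the form (20) survives a further summation, with $H$ replaced by a normalized average.

**Lemma 6** *Suppose $v\le\beta\log(T+H)$ pointwise, where $\beta>0$ and $H:\mathcal Y_i\to[0,\infty)$ is deterministic. With $H'=\sigma_iH/\Lambda$,*

$$\mathbb E\big[v(A)1\{v(A)>T\mu+9\lambda_T\beta\log(T+H')\}\big]\le e^{-2\Lambda}\mu.\tag{21}$$

**Proof** Let $g=T+H'$ and $\theta=\log T/(2\beta\log g)$, so that $\theta\beta\le\frac12$.

At points where $T+H\le g^2$, we have $\theta v\le\log T$, and hence $e^{\theta v}-1\le T\theta v$. At the other points,

$$e^{\theta v}\le\sqrt{T+H}\le\frac{T+H}g\le1+\frac Hg.$$

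Thus $\sigma_i(e^{\theta v}-1)\le T\theta\mu+\Lambda$. Since $3\Lambda/\theta=6\lambda_T\beta\log g$, (16) yields

$$\mathbb P[v(A)>T\mu+6\lambda_T\beta\log g]\le e^{-2\Lambda}.$$

Every value of $H$ is at most $M_i\Lambda H'\le e^{2\Lambda}H'$. Consequently $v\le\beta(2\Lambda+\log g)\le3\lambda_T\beta\log g$. Now apply (17). ∎

## Appendix B. Proof of Lemma 3

We use induction on $r=|K|$, relabelling so that $K=[r]$. Write $b=S_K(u)$ and $S_\emptyset=S_\emptyset(u)$. We may assume $u\not\equiv0$.

For $r=1$, choose $j\ge2$ with $3^{-j}\le\delta$, and call $A$ good if $u(A)\le TS_\emptyset+jb$. Then (18) gives condition (a). The event in (b) is empty for $B=jB_T(u)$.

Now let $r\ge2$ and $\delta'=\delta/(r+1)$. Let the $A_i$ be independent $\tau_i$-samples, and let $\Sigma_i$ denote summation over $y_i\in A_i$. All other operations on arrays are entrywise.

*The test on the first coordinate.* Define

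$$z_1=(\Sigma_1u-T\sigma_1u)^+,\qquad H_1=T^{z_1/(3b)}1\{z_1>3b\},\qquad H_i=\frac{\sigma_iH_{i-1}}\Lambda\quad(2\le i\le r).$$

Every $H_i$ depends on $A_1$ only, and $H_r$ is a number. By (20), $\mathbb EH_r\le\tau_1^2S_\emptyset/(b\Lambda^{r-1})$. Call $A_1$ *regular* if

$$H_r\le\frac{S_\emptyset}{\delta'b\Lambda^{r-1}}.\tag{22}$$

This property of the set $A_1$ does not involve $\tau_1$. It fails with probability at most $\delta'\tau_1^2$.

*The remaining coordinates.* Put $\beta_i=3b(9\lambda_T)^{i-1}/\log T$. For $i=2,\dots,r$, define

$$\begin{aligned}v_i&=\Sigma_iz_{i-1},\\ \rho_i&=v_i\,1\{v_i>T\sigma_iz_{i-1}+\beta_i\log(T+H_i)\},\\ z_i&=(v_i-\rho_i-T\sigma_iz_{i-1})^+.\end{aligned}$$

By (20) for $i=1$, and by construction for $i\ge2$,

$$z_i\le\beta_i\log(T+H_i),\qquad z_i\le\Sigma_i\cdots\Sigma_1u.\tag{23}$$

Condition on $A_1,\dots,A_{i-1}$, and apply Lemma 6 for each value of $(y_{i+1},\dots,y_r)$. This gives

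$$\mathbb E[\rho_i\mid A_1,\dots,A_{i-1}]\le e^{-2\Lambda}\sigma_iz_{i-1}.$$

By independence and the second part of (23), the number $\rho=\sum_{i=2}^r\Sigma_r\cdots\Sigma_{i+1}\rho_i$ therefore satisfies

$$\mathbb E\rho\le re^{-2\Lambda}S_\emptyset\le rM^{-2}S_\emptyset.\tag{24}$$

We have $\Sigma_1u\le T\sigma_1u+z_1$, and $\Sigma_iz_{i-1}\le T\sigma_iz_{i-1}+z_i+\rho_i$ for $i\ge2$. Sum each inequality over the later samples and chain the results. Using the second part of (23) once more, we obtain

$$u(A)\le T\sum_{i=1}^r(\sigma_iu)(A)+z_r+\rho.\tag{25}$$

If $A_1$ is regular, then (22), (23) and $\lambda_T\le\Lambda$ give

$$z_r\le\beta_r(\log T+H_r)\le3\cdot9^{r-1}\big(b\lambda_T^{r-1}+S_\emptyset/\delta'\big).\tag{26}$$

*The labelling.* By induction, each $\sigma_iu$ is $(C'B_T(\sigma_iu),\delta')$-tame. Call a subset of $\mathcal Y_j$ good if it is good for every $\sigma_iu$ with $i\ne j$ and, when $j=1$, is also regular. At most $r$ tests are imposed on each coordinate, so (a) holds.

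By (24), $\rho\le rS_\emptyset/\delta'$ except with probability $\delta'M^{-2}$. Hence, outside an event of probability $(r+1)\delta'M^{-2}=\delta M^{-2}$, whenever all the $A_i$ are good we have this bound on $\rho$, the bound (26), and $(\sigma_iu)(A)\le C'B_T(\sigma_iu)$ for every $i$.

Finally, $S_I(\sigma_iu)=S_I(u)$ for $i\notin I$, so $TB_T(\sigma_iu)\le B_T(u)$. Also $b\lambda_T^{r-1}+S_\emptyset\le B_T(u)$. Substituting in (25) gives $u(A)\le CB_T(u)$, which proves (b). ∎

## Appendix C. Proof of Lemma 4

For $\mu\ge1$, let $T(\mu)=\max\{3,(\Lambda/\mu)^{1/4}\}\in[3,\Lambda]$. Then $\log T(\mu)\gtrsim\log(2+\Lambda/\mu)$, and $T(\mu)^2\mu\le9\mu+\sqrt{\mu\Lambda}\lesssim\psi(\mu)$. Therefore

$$T(\mu)^2\mu+\lambda_{T(\mu)}\lesssim\psi(\mu).\tag{27}$$

For $k=2$, take $T=T(s)$. Then $B_T(w)\le T^2s+2Ts+\lambda_T\lesssim\psi(s)$, and Lemmas 2 and 3 give the claim.

For $k\ge3$, take $T=\max\{3,\Lambda^{1/(8k)}\}$, so that

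$$\lambda_T\lesssim\lambda,\qquad T^k\Lambda^{3/4}\lesssim\lambda.\tag{28}$$

We split $w$ according to its heavy lines. Let

$$w_i=w\,1\{\sigma_iw\ge\Lambda^{3/4}\}\quad(i\in[k]),\qquad w_0=w\prod_{i=1}^k1\{\sigma_iw<\Lambda^{3/4}\}.$$

Then $w\le w_0+w_1+\dots+w_k$.

*The light part.* We have $S_{[k]}(w_0)\le1$, $S_I(w_0)\le\Lambda^{3/4}$ for $|I|=k-1$, and $S_I(w_0)\le s$ for all $I$. By (28),

$$B_T(w_0)\lesssim\lambda^{k-1}+T\Lambda^{3/4}\lambda^{k-2}+T^ks\lambda^{k-3}\lesssim\psi(s)\lambda^{k-2}.\tag{29}$$

*The heavy parts.* Define an array $u_i$ on $[k]\setminus\{i\}$ by $u_i=\psi(\sigma_iw)$ where $\sigma_iw\ge\Lambda^{3/4}$, and $u_i=0$ elsewhere.

On each line in direction $i$ with $\mu=\sigma_iw\ge\Lambda^{3/4}$, apply (19) with $b=1$, parameter $T(\mu)$, and $j=2\lambda_{T(\mu)}$. By (27), the sampled sum along the line is at most $C\psi(\mu)$ plus a nonnegative remainder of mean at most $e^{-2\Lambda}\mu$. Summing over the other independent samples gives

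$$w_i(A)\le Cu_i(A)+\eta_i,\qquad\eta_i\ge0,\qquad\mathbb E\eta_i\le sM^{-2}.\tag{30}$$

The entries of $u_i$ are at most $\psi(s)$. Also $\psi(\mu)\le\mu+2\Lambda\le3\Lambda^{1/4}\mu$ when $\mu\ge\Lambda^{3/4}$. So $S_I(u_i)\le3\Lambda^{1/4}s$ for all $I$. Since $u_i$ has $k-1\ge2$ coordinates, (28) gives

$$B_T(u_i)\lesssim\psi(s)\lambda^{k-2}+T^k\Lambda^{1/4}s\lambda^{k-3}\lesssim\psi(s)\lambda^{k-2}.\tag{31}$$

*Conclusion.* Apply Lemma 3 to $w_0,u_1,\dots,u_k$ with $\delta=\delta_k/(k+2)$. Call a set good if it is good for all of these arrays that involve its coordinate. By (30), $\sum_i\eta_i\le ks/\delta$ except with probability $\delta M^{-2}$. A union bound and (29)–(31) show that $w$ is $(B,\delta_k)$-tame with $B\lesssim\psi(s)\lambda^{k-2}$. Lemma 2 completes the proof. ∎
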